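\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}

\title{A Short Proof of Fast Mixing for Unimodal Metropolis-Hastings Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Johndrow and Smith bounded the mixing and relaxation times of random-walk
Metropolis-Hastings chains whose target is unimodal on an interval of radius $L$.
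We give a short, self-contained proof of their theorem. After a one-step
minorization at the mode is subtracted from the transition kernel, what remains is
still reversible, and both bounds follow from one quadratic test function for this
remainder. Path arguments, normal approximation and Harris' theorem are not needed.
The proof also improves their bound, which is at least cubic in $L$, to a quadratic
one.
\end{abstract}

\noindent\textbf{Keywords:} Metropolis-Hastings, mixing time, spectral gap,
regeneration. \quad\textbf{MSC:} 60J05.

\section{Introduction}

A random-walk Metropolis-Hastings chain \cite{Met,Has} accepts every uphill
proposal. When the target has a single mode, the chain should therefore reach that
mode about as fast as a free random walk would, and should forget its starting point
soon afterwards. Johndrow and Smith \cite[Theorem 3.1]{JS} turned this intuition
into a theorem on $\R$. They bounded the mixing time of the chain restricted to an
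interval $\Theta$ of unimodality and, under a Lyapunov condition, the relaxation time
of the unrestricted chain.

Their proof uses different machinery for each of three steps. Mixing from near the
mode comes from Yuen's comparison theorem for paths. The time to reach the mode is
bounded by coupling three chains and applying the Berry-Esseen theorem. The passage
from $\Theta$ to $\R$ uses a quantitative Harris theorem, followed by a theorem
relating geometric ergodicity to $L^2$ spectral gaps.

We carry out all three steps with one object. Near the mode, the transition kernel
dominates a multiple of the target conditioned to that same neighbourhood.
Subtracting this piece leaves a \emph{residual kernel} that is nonnegative and
reversible. A quadratic test function shows that the residual kernel loses its mass
on the time scale $L^2/\eps^2$, where $\eps$ is the step size. By reversibility, the
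same function bounds its $L^2$ norm. Since the residual kernel agrees with the
original on a subspace of codimension one, these two facts pass easily to the chain
itself. The only outside tool is the spectral theorem for bounded self-adjoint
operators.

\subsection{Related Work}

The closest later result that we know is due to Anderson, Duanmu, Smith and Yang
\cite[Theorem 4.2]{ADSY}. They bound hitting times at the quadratic order for uniform
proposals with sufficiently small steps and $C^1$ targets, which need only be nearly
unimodal. Mixing of the lazy chain then follows from the equivalence of mixing and
hitting times, proved for finite chains in \cite{Oli,PS} and extended to general
spaces by nonstandard analysis (see \cite{ADS,ADSY}). That result does not cover the
general proposals and targets of \cite{JS}.

The ingredients of our proof have well-known sources. Residual kernels come from the
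splitting method of \cite{AN,Num}. Baxendale \cite{Bax} and Jerison \cite{Jer} showed
that regeneration times directly control the convergence of reversible chains with
nonnegative spectrum. Like Jerison, we first treat the chain started from the
minorizing measure; see also \cite[Chapter 10]{LPW} for a related bound on lazy finite
chains. The derivation of Poincar\'e inequalities from Lyapunov functions in
Lemmas \ref{LemRes} and \ref{LemGlobal} follows \cite{BBCG} and its discrete-time
versions \cite{TM,ALPW}, as does the device of centring a function at its mean over
the small set. In general, drift and minorization say nothing about the spectrum near
$-1$ \cite[Example 1]{TM}. A reversible residual kernel controls both ends of the
spectrum together, so we need neither laziness nor positivity. Finally, our test
function adapts the parabola of the gambler's ruin problem, and balancing the proposed
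steps $z$ and $-z$ against each other is familiar from \cite{MT}.

\section{Notation and Standing Assumptions}

Let $M$ be a Markov kernel that is reversible with respect to a probability measure
$\pi$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\pi)$, adding a subscript when the measure needs to be named. The
(absolute) spectral gap is $1-\sup\{\|Mf\| : \pi(f)=0,\ \|f\|=1\}$, and the relaxation
time $\trel(M)$ is its reciprocal. The mixing time is
\[
\tau(M)=\min\Big\{t:\ \sup_x\|\delta_xM^t-\pi\|_{\TV}<1/4\Big\},
\]
where $\|\xi-\pi\|_{\TV}=\sup_E|\xi(E)-\pi(E)|$. If $\pi(E)>0$, then $\pi_E$ denotes
$\pi$ conditioned on $E$.

\begin{definition}
A function on an interval $\Theta$ is \emph{unimodal with mode} $m\in\Theta$ if it is
nondecreasing on $\Theta\cap(-\infty,m]$ and nonincreasing on $\Theta\cap[m,\infty)$.
\end{definition}

We work in the setting of \cite{JS}, with a fixed step size $\eps>0$.

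\begin{assumption}\label{Ass}
$\P$ is the Metropolis-Hastings kernel on $\R$ with target $\mu(dx)=p(x)\,dx$ and
proposal density $q(y-x)$, so that a move from $x$ to $y$ is accepted with probability
$\alpha(x,y)=1\wedge\big(p(y)/p(x)\big)$. Moreover:
\begin{enumerate}
\item $q$ is even, is nonincreasing on $[0,\infty)$, and for some
$\delta_1,c_1,c_2>0$ satisfies
\begin{equation}\label{EqQ}
\delta_1\1_{|z|\le\eps}\le q(z)\le c_1e^{-c_2|z|/\eps}.
\end{equation}
\item For some $V:\R\to[0,\infty)$, $\gamma\in(0,1)$ and $0\le K<\infty$,
\begin{equation}\label{EqLyap}
\P V\le\gamma V+K.
\end{equation}
\end{enumerate}
\end{assumption}

The letter $C$ denotes a finite constant that depends only on $c_1,c_2,\delta_1$ and
may change between appearances. Integrating \eqref{EqQ} shows that these parameters
also bound $\eps$ on both sides:
\begin{equation}\label{EqEps}
\frac{c_2}{2c_1}\le\eps\le\frac1{2\delta_1}.
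\end{equation}

\section{Main Result}

For an interval $\Theta$ with $\mu(\Theta)>0$, let $p_\Theta$ be the density of
$\mu_\Theta$. Let $\P_\Theta$ be the Metropolis-Hastings kernel on $\Theta$ with
proposal $q$ and target $\mu_\Theta$. Its acceptance probability is
$\alpha_\Theta(x,y)=\alpha(x,y)\1_\Theta(y)$.

\begin{theorem}\label{ThmMain}
Let Assumption \ref{Ass} hold, and let $\Theta\subseteq[m-L,m+L]$ be an interval of
positive length such that
\begin{enumerate}
\item on $\Theta$, the density $p$ is positive, finite and unimodal with mode
$m\in\Theta$;
\item $p(x)\ge\frac{15}{16}p(m)$ for all $x\in\Theta$ with $|x-m|\le\eps/2$.
\end{enumerate}
Put $B=L^2/\eps^2+p_\Theta(m)/\delta_1$. Then
\begin{equation}\label{EqMix}
\tau(\P_\Theta)\le CB.
\end{equation}
If in addition
\begin{equation}\label{EqSize}
\Theta\supseteq\Big\{x:\ V(x)\le\frac{3K}{1-\gamma}\Big\},
\end{equation}
then
\begin{equation}\label{EqRel}
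\trel(\P)\le CB+\frac2{1-\gamma}.
\end{equation}
\end{theorem}

These hypotheses are weaker than those of \cite{JS}. There, condition 2 is imposed on
the whole ball of radius $2\eps$, and \eqref{EqSize} is replaced by
\begin{equation}\label{EqSizeJS}
\Theta\supseteq\Big\{x:\ V(x)\le\frac8{1-\gamma}\Big(\frac{4K}{1-\gamma}
+KC\eps^{-2}\delta_1^{-1}L^3p_\Theta(m)\Big)\Big\}.
\end{equation}
The conclusions are stronger, and give the bounds of \cite[Theorem 3.1]{JS}:

\begin{corollary}[Johndrow and Smith]\label{CorJS}
In the setting of Theorem \ref{ThmMain}, let $L\ge\eps$. Then
\[
\tau(\P_\Theta)<C\eps^{-3}\delta_1^{-1}L^4p_\Theta(m).
\]
If \eqref{EqSize} holds, and in particular if \eqref{EqSizeJS} holds, then
\[
\trel(\P)\le\frac{C}{1-\gamma}\,\eps^{-3}\delta_1^{-1}L^4p_\Theta(m).
\]
\end{corollary}

\begin{remark}
The corollary spells out two points that appear in the proof of \cite{JS} but not in
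its theorem statement. The inequality $L\ge\eps$ is used in the proof of Lemma 4.2
there, and the constant in the relaxation bound, which comes from Lemma 4.1 there,
depends on the Lyapunov parameters. The following examples, which play no part in our
proof, show that neither point can be dropped. Take $q$ uniform on $[-1,1]$, $\eps=1$
and $m=0$. For $s,\eta\in(0,1)$, let
\[
p(x)\propto\1_{|x|\le2}+\eta e^{-2s|x|}\1_{|x|>2},\qquad V(x)=e^{s|x|}\1_{|x|>2}.
\]
For $|x|\le2$ we have $\P V(x)\le\eta$, while for $|x|>2$,
\[
\frac{\P V(x)}{V(x)}\le1+\frac12\int_0^1\big[e^{-sz}-1+e^{-2sz}(e^{sz}-1)\big]dz
=1-\frac12\int_0^1(1-e^{-sz})^2dz=:\gamma .
\]
Thus \eqref{EqLyap} holds with $K=\eta$ and with $\gamma$ depending only on $s$.

If $\Theta=[-L,L]$ and $L\to0$, then $L^4p_\Theta(m)\to0$ while $\tau(\P_\Theta)\ge1$.
So the corollary needs a lower bound on $L$.

Now let $\Theta=[-2,2]$ and $L=2$, so that $L^4p_\Theta(m)=4$. For any given $C$ and
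$s$, condition \eqref{EqSizeJS} holds once $\eta$ is small. The set $E=(3,\infty)$ has
$\mu(E)\le1/2$, and the chain can leave it only from $(3,4]$, which has mass at most
$2s\mu(E)$. The test function $\1_E-\mu(E)$ therefore gives $\trel(\P)\ge1/(4s)$.
Letting $s\to0$ shows that no constant depending only on $c_1,c_2,\delta_1$ can serve
in the relaxation bound.
\end{remark}

\section{Proofs}

There are three lemmas. The first concerns reversible chains on any space, the second
passes from $\Theta$ to $\R$, and the third constructs the test function. Only the
third uses the geometry of the line.

Translate so that $m=0$, and set
\[
r=\eps/2,\qquad G=\Theta\cap[-r,r],\qquad\nu=\mu_G,\qquad\beta=\delta_1\mu(G)/p(0).
\]
For $x,y\in G$ we have $q(y-x)\alpha(x,y)\ge\delta_1p(y)/p(0)$, and the right side is
the density of $\beta\nu$. Hence $0<\beta\le1$, and the residual kernels
\[
\cR(x,dy)=\P(x,dy)-\beta\1_G(x)\nu(dy),\qquad
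\cR_\Theta(x,dy)=\P_\Theta(x,dy)-\beta\1_G(x)\nu(dy)
\]
are nonnegative.

We will twice use Schur's test: if a nonnegative kernel $S$ of mass at most one is
reversible with respect to $\pi$, and $U$ is a positive function, then
\begin{equation}\label{EqSchur}
\langle f,(I-S)f\rangle\ge\int\frac{U-SU}{U}\,f^2\,d\pi,\qquad f\in L^2(\pi).
\end{equation}
To prove it, integrate $2f(x)f(y)\le f(x)^2\frac{U(y)}{U(x)}+f(y)^2\frac{U(x)}{U(y)}$
against the symmetric measure $\pi(dx)S(x,dy)$.

\subsection{Mixing: From the Residual Kernel to the Chain}

We will apply the first lemma to both $\P$ and $\P_\Theta$, so we state it for a
general kernel.

\begin{lemma}\label{LemRes}
Let $M$ be a $\pi$-reversible Markov kernel and let $T\ge1$. Suppose that
$R(x,dy)=M(x,dy)-\beta\1_G(x)\nu(dy)$ is nonnegative, where $\beta>0$ and $\nu=\pi_G$.
\begin{enumerate}
\item[(a)] We have $\trel(M)\le T$ provided that
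\begin{equation}\label{EqForm}
\|f\|^2\le T\,\langle f,(I-R)f\rangle\qquad\text{for all }f\in L^2(\pi).
\end{equation}
\item[(b)] If some function $W$ satisfies $1\le W\le T$ and $RW\le W-1$, then
\eqref{EqForm} holds and $\tau(M)\le52\,T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The measure $\pi(dx)\1_G(x)\nu(dy)=\pi(G)\nu(dx)\nu(dy)$ is symmetric, so $R$ is
reversible and hence self-adjoint. Since
$|\langle f,Rf\rangle|\le\langle|f|,R|f|\rangle$, inequality \eqref{EqForm} gives
$\|R\|\le\rho:=1-1/T$.

Put $f_0=f-\nu(f)$, so that $Mf_0=Rf_0$. As $\pi(Mf)=\pi(f)$, adding a constant to $f$
does not change $\|f\|^2-\|Mf\|^2$. Therefore
\begin{equation}\label{EqKey}
\|f\|^2-\|Mf\|^2=\|f_0\|^2-\|Rf_0\|^2\ge(1-\rho^2)\|f_0\|^2 .
\end{equation}
If $\pi(f)=0$, then $\|f_0\|\ge\|f\|$, and \eqref{EqKey} gives $\|Mf\|\le\rho\|f\|$, as
required.

(b) Inequality \eqref{EqForm} follows from \eqref{EqSchur} with $S=R$ and $U=W$. Apply
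\eqref{EqKey} to $f=M^k\1_E$, for a measurable set $E$. Since $1-\rho^2\ge1/T$,
\begin{equation}\label{EqNu}
|\nu M^k(E)-\pi(E)|^2=\pi(f_0)^2\le\|f_0\|^2
\le T\,\langle\1_E,M^{2k}(I-M^2)\1_E\rangle\le\frac T{k+1}.
\end{equation}
The last step uses the spectral theorem and the bound $u^k(1-u)\le1/(k+1)$ on $[0,1]$.

For a start at a point $x$, the identity $M^t-R^t=\sum_{j<t}R^j(M-R)M^{t-1-j}$ gives
\[
\delta_xM^{2t}=\delta_xR^tM^t+\sum_{j=0}^{t-1}\beta R^j(x,G)\,\nu M^{2t-1-j}.
\]
So $\delta_xM^{2t}$ is a mixture of laws $\nu M^k$ with $k\ge t$, together with a part
of mass $R^t1(x)$. This mass is at most $T/t$, because
\[
t\,R^t1\le\sum_{j=0}^{t-1}R^j1\le\sum_{j=0}^{t-1}R^j(W-RW)\le W\le T.
\]
By \eqref{EqNu}, then, $\|\delta_xM^{2t}-\pi\|_{\TV}\le T/t+\sqrt{T/t}$. This is less
than $1/4$ for $t=\lceil25T\rceil\le26T$.
\end{proof}

\subsection{Relaxation: From an Interval to the Line}

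Next we transfer \eqref{EqForm} from $\cR_\Theta$ to $\cR$. The restricted chain
controls a function on $\Theta$, and $V$ controls it elsewhere.

\begin{lemma}\label{LemGlobal}
Suppose that $\cR_\Theta$ satisfies \eqref{EqForm} in $L^2(\mu_\Theta)$ and that
\eqref{EqSize} holds. Then $\trel(\P)\le3T+2/(1-\gamma)$.
\end{lemma}

\begin{proof}
For $f\in L^2(\mu)$, let $D=\langle f,(I-\cR)f\rangle_\mu$. Explicitly,
\[
D=\frac12\iint\big(f(x)-f(y)\big)^2q(y-x)\big(p(x)\wedge p(y)\big)\,dx\,dy
+\beta\mu(G)\,\nu(f)^2,
\]
where the first term is $\langle f,(I-\P)f\rangle_\mu$. Restricting the double integral
to $\Theta\times\Theta$ gives
\[
D\ge\mu(\Theta)\,\langle f,(I-\cR_\Theta)f\rangle_{\mu_\Theta}
\ge\frac1T\int_\Theta f^2\,d\mu .
\]
Now take $a>K/(1-\gamma)$ and $U=V+a$. By \eqref{EqLyap}, $U-\P U\ge(1-\gamma)(V-a)$.
So \eqref{EqSchur} with $S=\P$ gives
\[
D\ge(1-\gamma)\int\frac{V-a}{V+a}\,f^2\,d\mu
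\ge\frac{1-\gamma}2\Big(\|f\|_\mu^2-3\int_{\{V\le3a\}}f^2\,d\mu\Big),
\]
since the fraction is at least $1/2$ where $V>3a$ and at least $-1$ everywhere. As
$a\downarrow K/(1-\gamma)$, the sets $\{V\le3a\}$ decrease to a subset of $\Theta$. The
two lower bounds on $D$ then yield $\|f\|_\mu^2\le\big(3T+\frac2{1-\gamma}\big)D$, and
Lemma \ref{LemRes}(a) applies to $\P$.
\end{proof}

\subsection{Drift for Unimodal Targets on Bounded Intervals}

It remains to find $W$. Steps too short to cross the mode decrease a concave increasing
function of $|x|$ on average. Longer steps may not, but we can offset their cost by the
chance of jumping directly into $G$.

\begin{lemma}\label{LemDrift}
Under conditions 1 and 2 of Theorem \ref{ThmMain}, there exist $T\le CB$ and
$W:\Theta\to[1,T]$ with $\cR_\Theta W\le W-1$.
\end{lemma}

\begin{proof}
If $G=\Theta$, take $W=T=1/\beta=p_\Theta(0)/\delta_1$. Otherwise $L>r$ and $G$ has
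length at least $r$, so that $\beta\ge\frac{15}{16}\delta_1r$. In this case put
\[
g(x)=|x|\,(4L-|x|),\qquad v=\frac{\delta_1r^3}3,\qquad J=\int|z|\sqrt{q(z)}\,dz .
\]
By \eqref{EqQ} and \eqref{EqEps}, each of $J$, $1/v$, $1/r$, $1/\beta$ and $\eps$ is at
most $C$.

Fix $x\in\Theta\setminus G$. By reflection we may assume $x>r$. We split
\[
\P_\Theta g(x)-g(x)=\int\alpha_\Theta(x,x+z)\,\big[g(x+z)-g(x)\big]\,q(z)\,dz
\]
into the ranges $|z|\le x$ and $|z|>x$.

For $-x\le z\le0$, unimodality gives $\alpha_\Theta(x,x+z)=1$. For $0\le z\le x$ the
bracket is nonnegative, because $g$ increases on $[0,2L]$. So on the first range we may
replace $\alpha_\Theta$ by $1$, and its contribution is at most
\[
\int_{-x}^x\big[(4L-2x)z-z^2\big]q(z)\,dz=-\int_{-x}^xz^2q(z)\,dz\le-2v .
\]
On the second range $q(z)\le\sqrt{q(x)q(z)}$. As $g$ is $4L$-Lipschitz on $\Theta$, this
range contributes at most
\[
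4LJ\sqrt{q(x)}\le v+Ar\,q(x),\qquad\text{where }A=\frac{4L^2J^2}{vr}.
\]
Each point of $[0,r]\subseteq G$ is proposed from $x$ with density at least $q(x)$ and
is always accepted, so $r\,q(x)\le\P_\Theta(x,G)$. Altogether,
\[
\P_\Theta g(x)-g(x)\le-v+A\,\P_\Theta(x,G).
\]
This says that $h=(g+A\1_{\Theta\setminus G})/v$ satisfies $\P_\Theta h\le h-1$ on
$\Theta\setminus G$. Also $0\le h\le H:=(3L^2+A)/v$ on $\Theta$.

Take $W=h+(H+1)/\beta$ and $T=H+(H+1)/\beta\le CL^2/\eps^2$. From points outside $G$ the
kernels $\cR_\Theta$ and $\P_\Theta$ agree, so $\cR_\Theta W\le W-1$ there. From points
of $G$ the kernel $\cR_\Theta$ has mass $1-\beta$, so
\[
\cR_\Theta W\le H+(1-\beta)\frac{H+1}\beta=\frac{H+1}\beta-1\le W-1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{ThmMain} and Corollary \ref{CorJS}}

Take $W$ and $T\le CB$ from Lemma \ref{LemDrift}. Lemma \ref{LemRes}(b), applied to
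$\P_\Theta$, gives \eqref{EqMix} and shows that $\cR_\Theta$ satisfies \eqref{EqForm}.
Lemma \ref{LemGlobal} then gives \eqref{EqRel}. This proves the theorem.

For the corollary, note that $p_\Theta(m)\ge1/(2L)$, since $m$ maximizes a probability
density on an interval of length at most $2L$. With $L\ge\eps$ and \eqref{EqEps}, this
gives
\[
1\le B\le2\eps^{-3}\delta_1^{-1}L^3p_\Theta(m)
\le\frac{4c_1}{c_2}\,\eps^{-3}\delta_1^{-1}L^4p_\Theta(m).
\]
Substituting into \eqref{EqMix} and \eqref{EqRel} and enlarging $C$ gives both
bounds. \qed

\end{document}
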